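# A lower bound of optimal order on the parameter of an equal-exponent exact penalty method for regular semi-infinite programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the integral penalty function of Lin, Loxton, Teo, Wu and Yu, with its two exponents equal, near a feasible point satisfying the Mangasarian–Fromovitz condition. Suppose that the problem has $n$ variables and $C^r$ data, $1\le r\le\infty$, and that the penalty function is exact for every objective. We show that the continuous inequality constraints can then be replaced locally by finitely many $C^r$ inequalities, without losing the Mangasarian–Fromovitz condition. The main result is quantitative. If $N\ge1$ inequalities are needed, then any normalized penalty parameter that is exact for all smooth 1-Lipschitz objectives is at least $1+(N-1)/n$. For $n\ge3$, examples built from nested projective spaces show that the denominator cannot be reduced below $\lfloor n/2\rfloor$.

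*Keywords:* Exact penalty function, Semi-infinite programming, Lower bound, Whitney extension, Borsuk–Ulam theorem

## 1. Introduction

Our subject is the following problem, called Problem (P):

$$\text{minimize } f(x) \tag{1a}$$
$$\text{subject to } \varphi(x,\omega)\le0,\quad \omega\in\Omega, \tag{1b}$$
$$g_i(x)\le0,\ i\in\mathcal I,\qquad h_i(x)=0,\ i\in\mathcal E,\qquad x\in\mathcal X. \tag{1c}$$

Here $\mathcal X\subset\mathbb R^n$ is a compact box, $\mathcal I$ and $\mathcal E$ are finite, and all functions are continuously differentiable. The index set $\Omega$ is a finite disjoint union of nondegenerate compact intervals, so (1b) may comprise several continuous inequality constraints. We write $|A|$ for the measure of $A\subset\Omega$.

It has long been known that penalizing (1b) by the integral of its violation can fail to be exact; see Conn and Gould [3]. Yu et al. [16] approached this difficulty by adapting the penalty function of Huyer and Neumaier [8], which has an additional variable $\epsilon$. Lin et al. [11] then simplified the construction to

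$$F_\sigma(x,\epsilon)=f(x)+\epsilon^{-\alpha}G(x)+\sigma\epsilon^\beta,\qquad 0<\epsilon\le\bar\epsilon,$$

where, with $t_+=\max\{t,0\}$,

$$G(x)=\sum_{i\in\mathcal E}h_i(x)^2+\sum_{i\in\mathcal I}g_i(x)_+^2+\int_\Omega\varphi(x,\omega)_+^2\,d\omega .$$

At $\epsilon=0$, the value is $f(x)$ for feasible $x$ and $\infty$ otherwise. Minimizing $F_\sigma$ over $\mathcal X\times[0,\bar\epsilon]$ is Problem $(\mathrm P_\sigma)$.

Theorem 4 of [11] treats all exponents $1\le\beta\le\alpha$. It shows that, as $\sigma\to\infty$, local solutions of $(\mathrm P_\sigma)$ with bounded values eventually give local solutions of (P). It assumes the Mangasarian–Fromovitz condition at each limit point $x^*$, together with the following inequality on each interval $\Omega_i$ of $\Omega$:

$$\varphi(x,\omega)_+^2\le L\int_{\Omega_i}\varphi(x,\eta)_+^2\,d\eta,\qquad \omega\in\Omega_i,\quad x\in\mathcal X\text{ near }x^*. \tag{A3}$$

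Later, Dolgopolik reduced penalty functions of this type to standard nonsmooth ones [5], and obtained exact $L^p$ penalties for convex control problems with sufficiently regular multipliers [6]. Yang, Chen and Zhou [15] studied lower order integral penalties. To our knowledge, this literature does not answer two questions raised by [11]:

(i) Which feasible sets could the theorem cover if (A3) were weakened, or if the constraints were rewritten with the same smoothness?

(ii) How large does the shape of the feasible set force $L$ and $\sigma$ to be?

We answer both for $\alpha=\beta$, a case included in the theorem and used in two of the three experiments in [11]. Under the Mangasarian–Fromovitz condition, the feasible set must locally be that of an ordinary nonlinear program of the same smoothness. In that program, at most $nL|\Omega|$ inequalities replace (1b), and this order is optimal. Unlike the classical local reduction (see [7]), ours does not assume isolated, nondegenerate active indices.

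## 2. Exactness and Finite Descriptions

### 2.1. Definitions

Let $\mathcal S$ be the feasible set of (P), let $\mathcal X_0$ be the set defined by (1c), and fix $x^*\in\mathcal S$. The data are *of class $C^r$* if $g_i$ and $h_i$ are $C^r$ and the $x$-derivatives of $\varphi$ up to order $r$ are continuous in $(x,\omega)$.

A constraint system is *regular* at $x^*$ if it satisfies the Mangasarian–Fromovitz condition there. That is, the vectors $\nabla h_i(x^*)$ are independent, and some vector $p$ orthogonal to them gives every active inequality, including the bounds, a negative directional derivative. These are Assumptions (A1) and (A2) of [11].

Let $N_r$ be the least number of $C^r$ functions $\psi_j$ such that

$$\mathcal S=\{x\in\mathcal X_0:\psi_j(x)\le0\text{ for all }j\}\quad\text{near }x^*$$

and this finite system is regular at $x^*$. If there is no such system, then $N_r=\infty$. Regularity matters here, because every closed set is defined by a single smooth inequality.

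We call $\sigma>0$ *exact at $x^*$* if $x^*$ has a neighbourhood $V$ with the following property: for every $C^\infty$ objective with $\|\nabla f\|\le1$, no local solution $(x,\epsilon)$ of $(\mathrm P_\sigma)$ has $x\in V\setminus\mathcal S$. Put

$$\kappa=\max_{\omega\in\Omega}\|\nabla_x\varphi(x^*,\omega)\|.$$

The *normalized parameter* is $4\sigma\kappa^2|\Omega|$. This normalization compensates for rescaling $\varphi$ or $\Omega$.

We will use the following condition.

**(V)** Every $x\in\mathcal X_0\setminus\mathcal S$ sufficiently near $x^*$ satisfies $|\{\omega:\varphi(x,\omega)>0\}|\ge1/L$.

Taking $\omega$ to be a point of largest violation shows that (A3) implies (V) with the same $L$.

Finally, when $\alpha=\beta$,

$$F_\sigma(x,\epsilon)\ge H_\sigma(x):=f(x)+2\sqrt{\sigma G(x)},$$

with equality at $\epsilon=(G(x)/\sigma)^{1/(2\alpha)}$. Thus every local minimizer of $H_\sigma$ on $\mathcal X$ with $G(x)\le\sigma\bar\epsilon^{2\alpha}$ gives a local solution of $(\mathrm P_\sigma)$.

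### 2.2. Three Preliminary Lemmas

The first lemma is a form of the familiar link between exact penalties and error bounds (see [4]).

**Lemma 1.** *Let $\alpha=\beta$.*

*(a) If $\sigma$ is exact at $x^*$, then (V) holds for every $L>4\sigma\kappa^2$.*

*(b) If (V) fails for every $L$, then there are a $C^1$ objective, parameters $\sigma_k\uparrow\infty$, and local solutions of $(\mathrm P_{\sigma_k})$ with bounded values whose $x$-components are infeasible and converge to $x^*$.*

*Proof.* Let $d(x)=\operatorname{dist}(x,\mathcal S)$ and $\kappa'>\kappa$. Near $x^*$ we have $\varphi(x,\omega)\le\kappa'd(x)$. Hence, for nearby $x\in\mathcal X_0$,

$$G(x)\le\kappa'^2d(x)^2\,|\{\omega:\varphi(x,\omega)>0\}|. \tag{2}$$

(a) By (2), it suffices to prove $d(x)\le2\sqrt{\sigma G(x)}$ for $x\in\mathcal X$ near $x^*$. Suppose instead that $\delta+2\sqrt{\sigma G(x)}<d(x)$ with $\delta>0$, and take $f(z)=(\|z-x\|^2+\delta^2)^{1/2}$. A global minimizer $z$ of $H_\sigma$ satisfies

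$$\|z-x\|+2\sqrt{\sigma G(z)}<d(x).$$

So $z$ is infeasible. If $x$ is close enough to $x^*$, then $z\in V$ and $G(z)\le\sigma\bar\epsilon^{2\alpha}$, contradicting exactness.

(b) By (2), there are infeasible points $x^k\to x^*$ in $\mathcal X_0$ with $\eta_k:=\sqrt{G(x^k)}/d_k\downarrow0$, where $d_k=d(x^k)$. Pass to a subsequence with $d_{k+1}<d_k/4$. The closed balls $B_k$ with centres $x^k$ and radii $d_k/2$ are then disjoint and miss $\mathcal S$.

Let $\chi$ be smooth and supported in the ball of radius $1/2$, with $0\le\chi\le1=\chi(0)$. Set

$$f(x)=-\sum_k\sqrt{\eta_k}\,d_k\,\chi\Big(\frac{x-x^k}{d_k}\Big),\qquad\sigma_k=\frac1{16\eta_k}.$$

The series converges in $C^1$, since its terms have disjoint supports and their $C^1$ norms tend to zero. We have $H_{\sigma_k}(x^k)<0$, whereas $H_{\sigma_k}\ge0$ on $\mathcal X\cap\partial B_k$. A minimizer over $\mathcal X\cap B_k$ is therefore an infeasible local minimizer on $\mathcal X$, with value between $\min f$ and $0$. For large $k$, it gives a local solution of $(\mathrm P_{\sigma_k})$. □

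The next lemma is due to Kozlov [10] when all $d_i=1$. We follow the decomposition in Meshulam's appendix to that paper. As usual, $(-1)$-connected means nonempty.

**Lemma 2.** *Let $c_1,\dots,c_p$ be distinct vertices of a simplex $\Delta$, and let $d_1,\dots,d_p\ge0$ be integers with $s=\ell-\sum_id_i\ge0$. Then*

$$T(\ell;d)=\{z\in\Delta^\ell:\#\{j:z_j=c_i\}\ge d_i\text{ for each }i\}$$

*is $(s-1)$-connected. It is contractible if $p\le1$.*

*Proof.* For $p\le1$ the set is star-shaped. In general, discard the zero $d_i$ and use induction on $\ell$. We may assume $p\ge2$ and $s\ge1$. With $e_i$ the $i$th unit vector, put

$$Z=T(\ell-1;d)\times\Delta,\qquad T_i=Z\cup\big(T(\ell-1;d-e_i)\times\{c_i\}\big).$$

The complexes $T_i$ have union $T(\ell;d)$, and any two intersect in $Z$, which is $(s-2)$-connected. Moving the last coordinate linearly to $c_i$ deformation retracts $T_i$ onto a copy of $T(\ell-1;d-e_i)$, which is $(s-1)$-connected.

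A union of two $(s-1)$-connected complexes with $(s-2)$-connected intersection is $(s-1)$-connected [2, Section 10]. Adding the $T_i$ one at a time finishes the proof. □

The third lemma is Whitney's extension construction, with given functions in place of Taylor polynomials.

**Lemma 3.** *Let $1\le r\le\infty$, let $Z\subset\mathbb R^m$ be nonempty and compact, and let $u^y\in C^r(\mathbb R^m)$ for $y\in Z$. Suppose that for every finite $k\le r$ and $|\gamma|\le k$,*

$$\partial^\gamma(u^y-u^{y'})(x)=o(t^{k-|\gamma|})\quad\text{as }t=\|x-y\|+\|x-y'\|\to0, \tag{3}$$

*uniformly in $x\in\mathbb R^m$ and $y,y'\in Z$. Then some $v\in C^r(\mathbb R^m)$ satisfies $v(y)=u^y(y)$ on $Z$ and $v\ge\inf_yu^y$ everywhere.*

*Proof.* Let $\delta(x)=\operatorname{dist}(x,Z)$, and take a Whitney partition of unity $\{\chi_I\}$ on the complement of $Z$ [14, Chapter VI]. It is nonnegative, has bounded overlap, and satisfies $|\partial^\gamma\chi_I|\le C_\gamma\delta^{-|\gamma|}$. There are points $y_I\in Z$ with $\|x-y_I\|\le C\delta(x)$ on the support of $\chi_I$.

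Define $v=\sum_I\chi_Iu^{y_I}$ off $Z$, and $v(y)=u^y(y)$ on $Z$. Only smoothness needs proof. Let $v_\gamma=\partial^\gamma v$ off $Z$, and $v_\gamma(y)=\partial^\gamma u^y(y)$ on $Z$. We claim that, for $y\in Z$,

$$v_\gamma(x)-\partial^\gamma u^y(x)=o(\|x-y\|^{k-|\gamma|})\quad\text{as }x\to y. \tag{4}$$

For $x\in Z$, this is (3). For $x\notin Z$, let $\bar y\in Z$ be nearest to $x$. Applying Leibniz's rule and (3) to

$$v-u^{\bar y}=\sum_I\chi_I(u^{y_I}-u^{\bar y})$$

gives $\partial^\gamma(v-u^{\bar y})(x)=o(\delta(x)^{k-|\gamma|})$. Applying (3) to $\bar y$ and $y$ now gives (4).

By (4), $v_\gamma$ is continuous at $y$. If $|\gamma|<k$, it is also differentiable there, with partial derivatives $v_{\gamma+e_i}(y)$. Hence $v\in C^k$. Since $v$ does not depend on $k$, we have $v\in C^r$. □

## 3. Main Results

Our first theorem bounds the number of constraints by the same quantity in every smoothness class. It is proved in Section 4.

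**Theorem 1.** *Let the data be of class $C^r$, $1\le r\le\infty$, and regular at $x^*$. Suppose that (V) holds, as it does under (A3), and put $Q=\lfloor L|\Omega|\rfloor$. Then $N_r=0$ if $Q=0$, and otherwise*

$$N_r\le n(Q-1)+1.$$

The lower bound on the penalty parameter follows.

**Theorem 2.** *Let $\alpha=\beta$, and let the data be of class $C^r$, $1\le r\le\infty$, and regular at $x^*$.*

*(a) If $\sigma$ is exact at $x^*$ and $N_r\ge1$, then*

$$4\sigma\kappa^2|\Omega|\ \ge\ 1+\frac{N_r-1}{n}. \tag{5}$$

*(b) If $N_r=\infty$, then the conclusion of [11, Theorem 4] fails for some $C^1$ objective, along a sequence converging to $x^*$.*

*Proof.* For (a), Lemma 1(a) and Theorem 1 give $L|\Omega|\ge1+(N_r-1)/n$ for every $L>4\sigma\kappa^2$. For (b), Theorem 1 shows that (V) fails for every $L$, so Lemma 1(b) applies. □

Thus no substitute for (A3) that concerns only the constraints can extend that theorem to a set with no regular finite $C^r$ description.

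One might expect about $L|\Omega|$ constraints to suffice, one for each set of indices of measure $1/L$. The next theorem, proved in Section 5, shows that a factor of order $n$ is necessary.

**Theorem 3.** *Let $n\ge3$ and $\eta>0$, and let $Q\ge1$ be an integer with $b$ ones in its binary expansion. There is a $C^\infty$ constraint with $\Omega=[0,1]$ and $\mathcal I=\mathcal E=\emptyset$, regular at a feasible point $x^*$ interior to $\mathcal X$, such that:*

*(a) (A3) holds with $L=Q+\eta$;*

*(b) for $\alpha=\beta$, some $\sigma$ with $4\sigma\kappa^2\le Q+\eta$ is exact at $x^*$;*

*(c) $N_r\ge\lfloor n/2\rfloor(Q-b)+b$ for every $1\le r\le\infty$.*

When $Q$ is a power of two and $\eta<1$, these examples satisfy

$$\lfloor n/2\rfloor(Q-1)+1\le N_1\le N_\infty\le n(Q-1)+1 .$$

Hence the denominator in (5) cannot be replaced by a positive number smaller than $\lfloor n/2\rfloor$.

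## 4. Proof of Theorem 1

We colour a dense part of the boundary so that the active constraints along each colour class can be joined into one smooth function. There are five steps.

### 4.1. Preliminaries

If no index in $\Omega$ is active at $x^*$, then $N_r=0$. Otherwise $p\neq0$. On the manifold defined by the equality constraints, choose $C^r$ coordinates $(y,t)\in\mathbb R^m\times\mathbb R$ centred at $x^*$, with $\partial_t=-p$ at the origin. Here $m+1\le n$.

For small $\delta>0$, let $\Omega_0=\{\omega:\varphi(x^*,\omega)\ge-\delta\}$. The other indices are inactive throughout a neighbourhood of $x^*$. By regularity, compactness and the implicit function theorem, the constraints with $\omega\in\Omega_0$ take the form $t\le u_\omega(y)$ on a common neighbourhood. The derivatives of $u_\omega$ up to order $r$ are continuous in $(y,\omega)$. Put $u=\min_{\omega\in\Omega_0}u_\omega$, so that $u(0)=0$.

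Similarly, $\mathcal X_0$ is locally given by $t\le\bar u(y)$, where $\bar u$ is continuous or identically $+\infty$. Fix a small open ball $Y$ about $0$, and let

$$W=\{y\in Y:u(y)<\bar u(y)\}.$$

After multiplying by a cutoff equal to $1$ on $Y$, we may regard the $u_\omega$ as functions on $\mathbb R^m$ with a common compact support.

For $y\in W$, apply (V) at $(y,t)$ and let $t\downarrow u(y)$. This gives

$$|\{\omega\in\Omega_0:u_\omega(y)=u(y)\}|\ge1/L. \tag{6}$$

If $W$ is empty, as it must be when $Q=0$, then $N_r=0$. If $m=0$, one inequality suffices. We therefore assume $W\ne\emptyset$ and $m,Q\ge1$, and put

$$N=(m+1)(Q-1)+1 .$$

It is enough to find at most $N$ functions $v_j\in C^r$ with

$$v_j\ge u\ \text{ on }Y,\qquad\min_jv_j=u\ \text{ on }W. \tag{7}$$

Indeed, (7) gives $\min\{\bar u,\min_jv_j\}=\min\{\bar u,u\}$ on $Y$. The functions $\psi_j=t-v_j(y)$, extended off the manifold, then give a finite description that is regular with the same vector $p$.

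### 4.2. Definition of the Graph

The zeros of a $C^r$ function at which some derivative of order at most $r$ is nonzero lie in countably many $C^1$ hypersurfaces, so they form a null set. Apply this to $u_\omega-u_{\omega'}$ and use Fubini's theorem. For almost every $y$, almost every pair of indices with equal values at $y$ then has equal derivatives there, up to order $r$.

Together with (6), this gives a dense set $D\subset W$ and sets $A(y)\subset\Omega_0$, $y\in D$, with $|A(y)|\ge1/L$ and the following property. All $u_\omega$ with $\omega\in A(y)$ have the value $u(y)$ at $y$, and they have the same derivatives there up to order $r$.

Join distinct points $y,y'\in D$ by an edge when $A(y)\cap A(y')\ne\emptyset$. Since $(Q+1)/L>|\Omega|$, this graph has no $Q+1$ pairwise nonadjacent vertices.

For $U\subset\mathbb R^m$, a *cluster* of $U$ is a connected component of the graph induced on $D\cap U$. There are at most $Q$ of them. For a cluster $c$, let $w(c)$ be its largest number of pairwise nonadjacent vertices, and define its *demand* by

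$$d(c)=(m+1)(w(c)-1)+1 .$$

If $U'\subset U$, then each cluster of $U'$ lies in a cluster of $U$. If $c$ contains $q\ge1$ clusters $c_1,\dots,c_q$ of $U'$, then $w(c)\ge\sum_iw(c_i)$, and so

$$d(c)\ge\sum_{i=1}^qd(c_i)+m(q-1). \tag{8}$$

The same inequality holds with $D$ in place of $c$ if we put $d(D)=N$. Thus, if a cluster owns $d(c)$ colours and splits, at least $m$ colours are spare. These will let us redistribute the colours continuously over an $m$-dimensional cube.

### 4.3. Uniform Selections

For the rest of Section 4, distances are measured in the maximum norm. The *cells* of a cubical grid are its relatively open faces of all dimensions. Let $\Delta\subset\mathbb R^Q$ be the standard simplex.

Let $K$ be a closed cube made of cells of a grid of mesh $\delta$. Suppose that each $x\in K$ is assigned an $(m-1)$-connected subcomplex $\Phi(x)$ of $\Delta^N$. Suppose also that $\Phi$ is constant on cells, and that its value on a face of a cell is contained in its value on that cell.

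**Claim.** *There is an integer $\rho\ge3$, depending only on $m$ and $Q$, such that every such $\Phi$ has a continuous selection $z(x)\in\Phi(x)$ with*

$$\|x-x'\|\le3\delta/\rho\ \Longrightarrow\ \|z(x)-z(x')\|<1/4. \tag{9}$$

*Proof.* We extend over cells of increasing dimension, as in the carrier lemma [2] and finite-dimensional selection theory [12]. Fix a point in each nonempty subcomplex of $\Delta^N$. For each $1\le i\le m$, each $(m-1)$-connected subcomplex, and each continuous map from $\partial[0,1]^i$ into that subcomplex, fix a continuous extension to $[0,1]^i$ within it. Construct $z$ from these choices, identifying each closed $i$-cell with $[0,1]^i$ by translation and scaling.

There are finitely many subcomplexes. By induction on $i$, only finitely many maps $[0,1]^i\to\Delta^N$ can ever arise, whatever $K$, $\delta$ and $\Phi$ are. These maps have a common modulus of continuity. A segment of length at most $\delta$ splits into at most $m+1$ pieces, each in a closed cell. Hence (9) holds for a sufficiently large $\rho$. □

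### 4.4. Definition of the Colour Lists

Put $\lambda=\rho^{3^m}$. The cubes of *generation* $l\ge0$ are

$$\lambda^{-l}(a+[0,2]^m),\qquad a\in\mathbb Z^m.$$

Divide them into $3^m$ classes according to $a$ modulo $3$, and give these classes the *stage* numbers $s=3^ml,\dots,3^m(l+1)-1$. Cubes of the same stage are disjoint. Every cube of stage at most $s$ is a union of cells of the grid of mesh $\rho^{-s}$.

Let $\ell_s$ be the side length at stage $s$. For a cube $K$ of that stage, let $U(K)$ be its closed neighbourhood of radius $\sum_{s'>s}\ell_{s'}$. If a later cube $K'$ meets $K$, then $U(K')\subset U(K)$. In generation $l$, we also have

$$\operatorname{diam}U(K)\le(2+8\cdot3^m)\lambda^{-l}. \tag{10}$$

By the clusters of $K$ we mean those of $U(K)$.

For each cube $K$ of stage $s$, each of its clusters $c$, and each $x\in K$, we construct a list $\Lambda_K(x,c)\subset\{1,\dots,N\}$ with four properties.

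- **(L1)** $\#\Lambda_K(x,c)\ge d(c)$.
- **(L2)** If an earlier cube $K'$ contains $x$, and $c'$ is its cluster containing $c$, then $\Lambda_K(x,c)\subset\Lambda_{K'}(x,c')$.
- **(L3)** Each set $\{x\in K:j\in\Lambda_K(x,c)\}$ is open in $K$ and is a union of cells of mesh $\rho^{-s-1}$.
- **(L4)** If $c\ne\tilde c$ and $\|x-\tilde x\|\le\rho^{-s-1}$, then $\Lambda_K(x,c)\cap\Lambda_K(\tilde x,\tilde c)=\emptyset$.

To start, treat $\mathbb R^m$ as a cube of stage $-1$, with the single cluster $D$ and the full list at every point.

Now let $K$ have stage $s\ge0$, and suppose that the earlier lists are defined. If $K$ has no clusters, there is nothing to do. Otherwise, let $B(x,c)$ be the intersection of all the earlier lists appearing in (L2).

By (L3), $B(\cdot,c)$ is constant on cells of mesh $\rho^{-s}$. Moreover, the condition $j\in B(x,c)$ is open in $K$. This follows from (L3) and the fact that the earlier cubes are closed and locally finite: a point sufficiently near $x$ lies only in earlier cubes that also contain $x$.

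Identify the clusters of $K$ with distinct vertices of $\Delta$, and set

$$\Phi(x)=\{z\in\Delta^N:\#\{j\in B(x,c):z_j=c\}\ge d(c)\text{ for every cluster }c\text{ of }K\}.$$

The preceding paragraph shows that $\Phi$ is constant on cells and increases from a face to its cell.

To check connectivity, let $K'$ be the latest of the earlier cubes containing $x$. By (L2),

$$B(x,c)=\Lambda_{K'}(x,c'),$$

where $c'$ is the cluster of $K'$ containing $c$. By (L4), these lists are disjoint for distinct $c'$. Thus $\Phi(x)$ is a product of simplices and of spaces from Lemma 2, one for each $c'$. By (L1) and (8), the factor for $c'$ is contractible if $c'$ contains at most one cluster of $K$, and is $(m-1)$-connected otherwise. Hence $\Phi(x)$ is $(m-1)$-connected.

Take a selection $z$ from Section 4.3, with $\delta=\rho^{-s}$, and write $z_{j,c}$ for the coordinate of $z_j$ at the vertex $c$. For $x\in K$, consider the cell of mesh $\rho^{-s-1}$ containing $x$, and define

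$$\Lambda_K(x,c)=\{j\in B(x,c):z_{j,c}(v)>3/4\text{ for some vertex }v\text{ of this cell}\}.$$

We check the four properties.

- If $j\in B(x,c)$ and $z_j(x)=c$, then $j\in\Lambda_K(x,c)$ by (9). This proves (L1).
- Property (L2) holds by the definition of $B$.
- Property (L3) follows from the openness of $j\in B(x,c)$, because every vertex of a face is a vertex of its cell.
- If (L4) failed, there would be vertices $v,\tilde v$ within distance $3\rho^{-s-1}$ with $z_{j,c}(v)>3/4$ and $z_{j,\tilde c}(\tilde v)>3/4$. By (9), $z_{j,c}(\tilde v)>1/2$. This is impossible, since the coordinates of $z_j(\tilde v)$ sum to $1$.

The construction is complete.

### 4.5. The Finite System

Let $y\in D$. For each cube $K$ containing $y$, consider the list $\Lambda_K(y,c)$ with $y\in c$. These lists are nonempty, finite and nested, so they have a common element. Choose one as the colour of $y$, and let $D_j$ be the set of points of colour $j$.

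Suppose that $y,y'\in D_j$ and $0<\|y-y'\|\le1/\lambda$. Choose $l\ge0$ with

$$\lambda^{-l-2}<\|y-y'\|\le\lambda^{-l-1}.$$

Some cube $K$ of generation $l$ contains both points, and its stage satisfies $\rho^{-s-1}\ge\lambda^{-l-1}$. By (L4), the two points belong to the same cluster of $K$.

A shortest path joining them in that cluster has at most $2Q$ vertices, because its alternate vertices are pairwise nonadjacent. By (10), all its vertices lie within $C\|y-y'\|$ of $y$, where $C$ depends only on $m$ and $Q$.

For each $y\in D_j$, choose $\omega(y)\in A(y)$ and put $u^y=u_{\omega(y)}$. Choosing a common index for each edge of the path gives a chain of at most $2Q+1$ functions $u_\omega$, leading from $u^y$ to $u^{y'}$. Consecutive functions have equal derivatives up to order $r$ at a vertex of the path. For each finite $k\le r$, the $k$th derivatives of the $u_\omega$ have a common modulus of continuity. Applying Taylor's theorem to consecutive differences and summing therefore proves (3) on $D_j$.

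For $y\in\overline{D_j}\setminus D_j$, choose $y_i\to y$ in $D_j$ such that $\omega(y_i)$ converges to some $\omega$, and put $u^y=u_\omega$. By continuity, $u^y(y)=u(y)$, and the uniform estimate (3) extends to $\overline{D_j}$.

For each nonempty $D_j$, Lemma 3 now gives $v_j\in C^r$ with $v_j\ge u$ and with equality on $\overline{D_j}$. These closures cover $W$, so (7) holds. This proves Theorem 1. □

## 5. Examples

We begin with an observation. Suppose that $\mathcal S=\{(y,t):t\le u(y)\}$ near $x^*=0$, where $u$ is Lipschitz and $u(0)=0$. Then $\mathcal S$ locally contains a cone about the negative $t$-axis. In any regular finite $C^r$ description, each active function $\psi_j$ has nonzero gradient and is nonpositive on this cone, so $\partial_t\psi_j(0)>0$. By the implicit function theorem,

$$u=\min_jv_j\quad\text{near }0, \tag{11}$$

with one $C^r$ function $v_j$ for each active inequality.

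**Example 1 (proof of Theorem 3).** We use Stahl's extension of the Borsuk–Ulam theorem [13] (see also [1]):

*If open subsets of the sphere $\mathbb S^k$, none containing an antipodal pair, cover every point at least $R\ge1$ times, then there are at least $2R+k$ of them.*

The underlying idea is the familiar gap between the fractional and ordinary chromatic numbers of Borsuk and Kneser graphs.

Put $m=n-1$ and $k=\lfloor n/2\rfloor-1$, so that $m\ge2k+1$. A *family* is a finite list of $C^\infty$ functions on $\mathbb R^m$, with repetitions allowed. Its *share* is the least value, over all points, of the fraction of members attaining the minimum at that point. A family supported in the open unit ball *needs $R$ functions* if its minimum on that ball is not the minimum of fewer than $R$ functions of class $C^1$.

*Step 1: Insertion.* Suppose that $(u_h)$ needs $R$ functions. Given disjoint open balls $B_i$ with centres $y_i$ and radii $r_i$, set

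$$\tilde u_h(y)=\sum_i\varepsilon_iu_h\Big(\frac{y-y_i}{r_i}\Big),\qquad\tilde u=\min_h\tilde u_h .$$

Choose $\varepsilon_i>0$ so small that the $i$th terms have $C^i$ norm at most $2^{-i}$. The inserted family $(\tilde u_h)$ is smooth, and its share is at least that of $(u_h)$. It also has the following property.

**(∗)** Suppose that finitely many functions $v_j$ are $C^1$ near $\bar y$. Along a subsequence of balls shrinking to $\bar y$, suppose that $\min_jv_j=a+\tilde u$ on $B_i$, where $a$ is smooth on $B_i$ and $\sup_{B_i}\|\nabla a-\xi\|\to0$. Then $\nabla v_j(\bar y)=\xi$ for at least $R$ indices $j$.

Indeed, in each of these balls at least $R$ of the functions $v_j-a$ must touch $\tilde u$ from above. At a touching point, $\|\nabla(v_j-a)\|$ is at most the Lipschitz constant of $\tilde u$ on $B_i$, which tends to zero. Passing to a subsequence with the same touching indices proves (∗).

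*Step 2: Doubling.* We show that for each $l\ge0$ there are families with share at least $2^{-l}-\delta$, for any prescribed $\delta>0$, that need

$$R_l=(k+1)(2^l-1)+1$$

functions. For $l=0$, take the zero function. Assume the statement for $l$.

Embed the projective space $\mathbb{RP}^k$ smoothly in the open unit ball of $\mathbb R^m$, and write the embedding as an even map $e$ on $\mathbb S^k$. The tensor product of the normal bundle with the tautological line bundle has rank $m-k>k$, so it has a nowhere vanishing section. Equivalently, there is a smooth unit normal vector $\nu(s)$ at $e(s)$ with $\nu(-s)=-\nu(s)$.

For $y$ in a tubular neighbourhood, with nearest point $e(s)$, put

$$q(y,s)=\chi(y)\langle y-e(s),\nu(s)\rangle .$$

Here $\chi$ is a smooth cutoff, compactly supported in that neighbourhood and in the unit ball, and equal to $1$ near the embedded space. The function $q$ is odd in $s$.

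Choose $M>k$ vectors $\theta_i\in\mathbb R^{k+1}$, any $k+1$ of which are independent. By compactness, there is $\tau>0$ such that every $s\in\mathbb S^k$ satisfies $|\langle\theta_i,s\rangle|\ge\tau$ for at least $M-k$ indices. Let $\zeta:\mathbb R\to[-1,1]$ be smooth, odd, and equal to $1$ on $[\tau,\infty)$. The $2M$ functions

$$a_i^\pm(y)=\pm\zeta(\langle\theta_i,s\rangle)\,q(y,s)$$

do not depend on the sign of $s$, and extend smoothly by zero. Their minimum is $a=-|q|$, and their share is at least $(M-k)/(2M)$.

For small $t>0$, the function $a$ is smooth near $e(s)-t\nu(s)$, and its gradient there tends to $\nu(s)$ as $t\downarrow0$. Take a sequence $s_i$ with every tail dense in $\mathbb S^k$. We can choose disjoint balls $B_i\subset\{\chi=1\}$, within distance $1/i$ of $e(s_i)$, on which $a$ is smooth and $\|\nabla a-\nu(s_i)\|\le1/i$.

Insert a family of level $l$ into these balls, and form the family of all sums $a_i^\pm+\tilde u_h$. Its minimum is $a+\tilde u$. Its share is at least the product of the two shares, which can be made at least $2^{-l-1}-\delta$.

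Suppose that $a+\tilde u=\min_jv_j$ on the unit ball. By (∗), for every $s$ at least $R_l$ indices satisfy $\nabla v_j(e(s))=\nu(s)$. Hence the open sets

$$O_j=\{s\in\mathbb S^k:\langle\nabla v_j(e(s)),\nu(s)\rangle>0\}$$

cover the sphere at least $R_l$ times. None contains an antipodal pair, because $e$ is even and $\nu$ is odd. By Stahl's theorem, there are at least $2R_l+k=R_{l+1}$ functions $v_j$. This completes the induction.

*Step 3: General $Q$.* Write $Q=2^{l_1}+\dots+2^{l_b}$, and choose distinct unit vectors $\xi_1,\dots,\xi_b\in\mathbb R^m$, using $m\ge2$. For each $i$, the open cone on which $\langle\xi_i,y\rangle$ is the strictly smallest of these linear functions is nonempty, since it contains $-\xi_i$.

Insert a family of level $l_i$ into balls that shrink to $0$ and have their closures in the $i$th cone. Then add $\langle\xi_i,y\rangle$ to each member. Take the amplitudes so small that, on these balls, this family lies below the other linear functions. Combine the $b$ families, repeating each so that the $i$th makes up the fraction $2^{l_i}/Q$ of the list.

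Denote the resulting family by $(u_1,\dots,u_J)$ and its minimum by $u$. Its share is at least $1/Q-\delta$, and $u(0)=0$. By (∗), any representation (11) has at least $R_{l_i}$ functions with gradient $\xi_i$ at $0$. The total number of functions is therefore at least

$$\sum_{i=1}^bR_{l_i}=\lfloor n/2\rfloor(Q-b)+b. \tag{12}$$

*Step 4: The constraint.* Take a smooth partition of unity $\chi_1,\dots,\chi_J$ on $[0,1]$ in which each $\chi_h$ equals $1$ on an interval of length $(1-\delta)/J$. For $x=(y,t)\in\mathcal X=[-1,1]^n$ and a small constant $c>0$, define

$$\varphi(x,\omega)=t-c\sum_{h=1}^J\chi_h(\omega)u_h(y).$$

The feasible set is given by $t\le cu(y)$, and the constraint is regular at $x^*=0$. Part (c) of Theorem 3 follows from (11) and (12).

For every $x$, the maximum of $\varphi(x,\cdot)$ is attained on a set of measure at least $\vartheta=(1-\delta)(1/Q-\delta)$. Choose $\delta$ so small that $\vartheta>1/(Q+\eta)$. This proves part (a), and also gives

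$$G(x)\le\max_\omega\varphi(x,\omega)_+\int_0^1\varphi_+\,d\omega\le\frac1\vartheta\Big(\int_0^1\varphi_+\,d\omega\Big)^2 .$$

Let $\alpha=\beta$, and let $V$ consist of the interior points of $\mathcal X$ with $G(x)<\sigma\bar\epsilon^{2\alpha}$. At a local solution with $x\in V\setminus\mathcal S$, minimizing over $\epsilon$ gives $\epsilon^{-\alpha}=\sqrt{\sigma/G(x)}$. If $\|\nabla f\|\le1$, then stationarity in $t$ yields

$$1\ge|\partial_tf(x)|=2\sqrt{\sigma/G(x)}\int_0^1\varphi_+\,d\omega\ge2\sqrt{\sigma\vartheta}.$$

Thus every $\sigma>1/(4\vartheta)$ is exact at $x^*$. Since $\kappa\to1$ as $c\to0$, part (b) follows. □

**Example 2 (a set that no smooth reformulation can handle).** Consider

$$\mathcal S=\{x\in[-1,1]^3:\omega^4+x_1\omega^2+x_2\omega-x_3\ge0\text{ for all }\omega\in[-1,1]\}.$$

Its boundary near $0$ is part of the swallowtail, the classical example of a semi-infinite feasible set without a smooth finite description (see [9]). The constraint is affine in $x$ and has a Slater point.

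Near $0$, the set has the form $x_3\le u(x_1,x_2)$, where $u$ is Lipschitz and

$$u(0,x_2)=-3|x_2/4|^{4/3}.$$

In a representation (11) by $C^2$ functions, every $v_j$ would satisfy $v_j(0)=\partial_2v_j(0)=0$. This would force $u(0,x_2)=O(x_2^2)$, which is false. By Theorem 2(b), for *every* $C^2$ formulation of this set that is regular at $0$, the conclusion of [11, Theorem 4] with $\alpha=\beta$ fails for some $C^1$ objective.

**Example 3 (discretization does not suffice).** Let $\chi\ge0$ be smooth and $1$-periodic, with a nowhere dense zero set of measure $2/3$ in each period. Put

$$\varphi(x,\omega)=x_2-\chi(x_1-\omega),\qquad\omega\in[0,1].$$

Then (A3) holds with $L=3/2$. The feasible set is given by the single inequality $x_2\le0$, as Theorem 1 predicts. However, $\min_i\chi(x_1-\omega_i)$ is positive on a dense set for any finite choice of indices $\omega_i$. So the inequalities in Theorem 1 cannot in general be selected from the original constraints.

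## 6. Conclusion

For regular problems and $\alpha=\beta$, exactness of the penalty function of [11] for all objectives forces a local finite description of the feasible set, with no loss of smoothness. The normalized penalty parameter must grow at least linearly with the number of inequalities needed. For $n\ge3$, the best possible denominator in (5) lies between $\lfloor n/2\rfloor$ and $n$, and we have not determined its exact value. Theorem 1 applies whenever (A1)–(A3) hold, whatever the exponents, but our results do not restrict exactness for $\alpha>\beta$ when (A3) is dropped.
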